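# A Short Proof That Tractable Markov Logic Is Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingos and Webb (2012) introduced Tractable Markov Logic (TML). Their main theorem states that its partition functions can be computed in polynomial time and space. We give an elementary proof. The classes true of an object form a path in the class hierarchy. If this path is treated as one variable, the ground network becomes a tree, and the theorem follows from the distributive law and a cache. No lifted theorem proving or circuit transformation is needed, and neither is TML's consistency condition. The bound is polynomial in the number of rules and facts even when they generate exponentially many objects, a case that the original count misses.

## Introduction

A probabilistic language is restricted in order to guarantee efficient inference, and the proof of the guarantee should show which restrictions matter. TML (Domingos and Webb 2012) restricts Markov logic to statements about classes, parts, and relations among parts. Its original tractability proof translates a knowledge base into a weighted CNF and steers a probabilistic theorem prover (Gogate and Domingos 2011) through a sequence of lifted splits and decompositions. The decompositions are justified by a consistency condition and pure-literal elimination.

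Later proofs concern a successor language, tractable probabilistic knowledge bases (TPKBs) (Webb and Domingos 2013; Niepert and Domingos 2015). The simplest one we know is due to Friesen and Domingos (2016, Corollary 12 of the arXiv version). They prove that decomposable sum-product functions can be summed efficiently, and then show that the function defining a TPKB can be made decomposable without growing. Their measure of size counts objects as well as rules.

These arguments descend the class hierarchy one class at a time. Since a class and its subclasses may have rules about the same atom, the resulting subproblems overlap, and work is needed to separate them. In this paper we choose all of an object's classes at once. There is then no overlap to remove, and every relation atom can be summed out on its own.

The tools are standard. Treating a taxonomy as one many-valued variable and summing over a tree both appear in Pearl (1986; 1988). Reusing a computation across objects of the same class appears in Koller, Levy, and Pfeffer (1997) and Koller and Pfeffer (1997). TPKBs are also required to form a tree of parts once each object's leaf class is given. Our contribution is to observe that these tools suffice for the original theorem, with its original semantics and measure of size.

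The next two sections fix the definitions. The proof follows, and we end with some extensions and the limits of the result.

## Background

A ground Markov logic network (Domingos and Lowd 2009) consists of finitely many atoms and clauses. A *world* assigns a truth value to each atom. In a world, a soft clause of weight $w$ has *factor* $e^w$ if it is true and $1$ if it is false. A hard clause has factor $1$ if it is true and $0$ if it is false. The weight of a world is the product of all the factors, and the *partition function* $Z$ is the sum of the weights of all worlds.

## Tractable Markov Logic

A TML knowledge base (KB) $K$ consists of rules and facts. Table 1 gives the clauses for each rule. Relation rules may be negated, in which case the consequent is negated, and they are hard if no weight is given. Their indices range over the parts defined for the class $C$.

| Rule | Syntax | Clauses | Weight |
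|---|---|---|---|
| Subclass | $\mathtt{Is}(D,C):w$ | $\mathtt{Is}(x,D)\Rightarrow\mathtt{Is}(x,C)$ | hard |
| | | $\mathtt{Is}(x,C)\Rightarrow\mathtt{Is}(x,D)$ | $w$ |
| | | $\mathtt{Is}(x,D)\Rightarrow\neg\mathtt{Is}(x,D')$ for each sibling $D'$ of $D$ (*exclusion*) | hard |
| Subpart | $\mathtt{Has}(C,D,P,n)$ | $\mathtt{Is}(x,C)\Rightarrow\mathtt{Is}(P_i(x),D)$ for $1\le i\le n$ | hard |
| Relation | $R(C):w$ | $\mathtt{Is}(x,C)\Rightarrow R(x)$ | $w$ |
| | $R(C,P,\dots,Q):w$ | $\mathtt{Is}(x,C)\Rightarrow R(P_i(x),\dots,Q_j(x))$ | $w$ |

*Table 1: TML rules as clauses.*

The subclass rules must arrange the classes in a forest. There is a *top object* $X_0$, which is an instance of a root class $C_0$.

*Objects* are terms, and distinct terms are distinct objects. Each object has a *declared class*, and its *possible classes* are that class together with its ancestors and descendants. The declared class of $X_0$ is $C_0$. If $C$ is a possible class of $T$ and $\mathtt{Has}(C,D,P,n)\in K$, then $P_1(T),\dots,P_n(T)$ are objects with declared class $D$. They are *parts* of $T$, and $T$ is their *parent*. Domains in TML are finite, so the objects form a finite tree.

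Domingos and Webb take an object's class from the one rule that introduces it. If several rules produce the same term, we let the first in $K$ introduce it, and the others still contribute their clauses. The order is irrelevant when the rules agree on $D$.

For each object $T$ and possible class $C$, the ground network has the *class atom* $\mathtt{Is}(T,C)$ and the *relation atoms* obtained by setting $x=T$ in the relation rules of $C$. Its clauses are the instances of Table 1 over these atoms, together with the facts.

*Subpart facts* only introduce abbreviations: they give a name to a part of an object that already has one, starting from $X_0$. Thus every object above a *named* object is named. Every other fact is a hard ground literal about a named object $X$, whose atom is $\mathtt{Is}(X,C)$, $R(X)$ or $R(P_i(X),\dots,Q_j(X))$.

TML also requires KBs to be consistent and non-contradictory. We use neither requirement.

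## Tractability

We first describe the algorithm. Call $T$ the *home* of the atoms $\mathtt{Is}(T,C)$ and $R(T)$, and of the atoms $R(P_i(T),\dots,Q_j(T))$ with two or more arguments. Every atom has exactly one home. Give each clause the home of its consequent, a fact being its own consequent. By Table 1, the antecedent of a clause with home $T$ is a class atom of $T$ or of $T$'s parent.

A *state* of $T$ is either the empty set or a possible class of $T$ together with all its ancestors. Putting $T$ in state $s$ means making $\mathtt{Is}(T,C)$ true exactly for $C\in s$. Every state satisfies the exclusion clauses.

Put $T$ in state $s$ and its parent in state $r$, taking $r=\emptyset$ if $T=X_0$. Each clause with home $T$ now depends on at most one relation atom. Among these clauses, let $c$ be the product of the factors of those containing no relation atom. Let $f_A(b)$ be the product for those containing the relation atom $A$, when $A$ has truth value $b$. Define

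$$\psi_T(r,s)=c\prod_A\bigl(f_A(0)+f_A(1)\bigr),\tag{1}$$

where $A$ ranges over the relation atoms with home $T$. The algorithm outputs $\sum_s\psi_{X_0}(\emptyset,s)\,F(X_0,s)$, where $s$ ranges over the states of $X_0$ and $F$ is given by Algorithm 1. Empty products equal $1$.

> **Algorithm 1** $F$(object $T$, state $r$ of $T$)
>
> $key\leftarrow T$ if $T$ is named, and otherwise the declared class of $T$
>
> **if** $cache[key,r]$ is undefined **then**
>
> $$cache[key,r]\leftarrow\prod_{T'\text{ part of }T}\ \ \sum_{s\text{ state of }T'}\psi_{T'}(r,s)\,F(T',s)$$
>
> **return** $cache[key,r]$

As in the original theorem, the size $|K|$ is the number of rules and facts, so the multiplicities $n$ and the arities within a rule count as constants. Storing, adding and multiplying numbers have unit cost, and the numbers $e^w$ are given. We return to these conventions in the next section.

**Theorem 1** *For every TML knowledge base $K$, the algorithm computes $Z(K)$ using time and space polynomial in $|K|$.*

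*Proof.* Consider a world of nonzero weight. The possible classes of an object lie in one tree of the hierarchy and include all their own ancestors. By the hard subclass clauses, the true ones are closed under taking ancestors and include no two siblings. They therefore form a state. So $Z(K)$ is a sum over one state $s_T$ per object and one truth value per relation atom. No clause contains two relation atoms, so for fixed states the sum over truth values factors atom by atom. Grouping the factors by home gives

$$Z(K)=\sum_{(s_T)}\ \prod_T\psi_T(s_{\mathrm{parent}(T)},s_T).\tag{2}$$

Ignore the cache for now. In (2), the subtrees of different parts of $T$ share no variable except $s_T$. By distributivity and induction on height, $F(T,r)$ is the sum, over the states of the objects strictly below $T$, of the product of their $\psi$'s when $s_T=r$. Hence the output equals (2).

To justify the cache, let $T_1$ and $T_2$ be unnamed objects with the same declared class. An object's declared class determines its parts, their declared classes, and the rule instances in which it is $x$. Replacing $T_1$ by $T_2$ therefore maps the objects, atoms and rule instances strictly below $T_1$ bijectively onto those strictly below $T_2$, preserving weights. No fact has its home strictly below an unnamed object, because the home of a fact is a named object or a part of one. Thus $F(T_1,\cdot)=F(T_2,\cdot)$. The two objects also have the same height, so no key recurs during its own computation, and each cache entry is computed at most once.

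There are $O(|K|)$ keys, each with $O(|K|)$ states, giving $O(|K|^2)$ entries. An entry involves $O(|K|)$ parts with $O(|K|)$ states each. Evaluating (1) takes $O(|K|)$ operations, since an object is home to $O(|K|)$ atoms and $O(|K|)$ clauses other than exclusions, which can be skipped. The total is $O(|K|^5)$ additions and multiplications. The recursion depth, and hence the length of every term handled, is $O(|K|)$ because keys do not recur, so the bookkeeping is polynomial too. □

For example, let $X_0$ be a flock, with the rules $\mathtt{Has(Flock,Bird,Member},n)$, $\mathtt{Is(Penguin,Bird)}:w$, $\mathtt{Flies(Bird)}:u$ and $\neg\mathtt{Flies(Penguin)}$. A member has the states $\emptyset$, $\{\mathtt{Bird}\}$ and $\{\mathtt{Bird},\mathtt{Penguin}\}$, on which $\psi$ equals $0$, $1+e^u$ and $e^w$. Thus $Z=(1+e^u+e^w)^n$. The default about flying and its exception are just two factors of the same $f_A$.

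The cache also closes a gap. The original proof obtains its $O(|K|^2)$ subproblems by taking the number of objects to be linear in the number of subpart rules. This can fail even when every $n$ is $1$. The $2d$ rules

$$\mathtt{Has}(C_{j-1},C_j,P,1),\qquad \mathtt{Has}(C_{j-1},C_j,Q,1)\qquad(1\le j\le d)\tag{3}$$

generate $2^{d+1}-1$ objects. Algorithm 1 has $O(|K|^2)$ subproblems however many objects there are.

## Extensions and Discussion

Some convention about arithmetic is unavoidable. Adding $\mathtt{Is}(D,C_d):0$ to (3) gives $Z=2^{2^d}$, which has exponentially many digits. However, floating point suffices. The algorithm performs $m=O(|K|^5)$ additions and multiplications of nonnegative numbers. Suppose each input and each result is rounded by a factor within $e^{\pm\eta}$. One operation then turns a bound $\delta$ on the logarithmic errors into at most $2\delta+\eta$, so the final error is below $2^{m+1}\eta$. Mantissas of $m+\log_2(1/\varepsilon)+O(1)$ bits therefore give $Z$ within a factor $e^{\pm\varepsilon}$, and the exponents grow by only $O(m)$ bits. This approximation takes polynomially many bit operations.

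Multiplicities and arities need not be constant if all subpart rules with the same part name have the same $n$. The parts $P_i(T)$ that differ only in $i$ and occur in no fact then contribute equal factors in Algorithm 1. Likewise, relation atoms that differ only in their indices and occur in no fact contribute equal factors in (1). We can compute one factor per group and raise it to the group's size by repeated squaring. The time is then polynomial in the written length of $K$, with the $n$'s in binary.

The proof relies on two features of the semantics: an object's possible classes come from one declared class, and distinct terms are distinct objects. Neither can simply be dropped, even if the consistency condition is kept. That condition excludes opposite literals below different parts of an object, as well as soft or opposing relation rules on literals found below its parts.

**Proposition 1** *Computing $Z(K)$ becomes #P-hard, even for consistent and non-contradictory KBs, if (a) a term's possible classes are pooled over all the rules that produce it, or (b) subpart facts may identify distinct terms by giving them the same name.*

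*Proof.* Counting the independent sets of a bipartite graph is #P-complete (Provan and Ball 1983). Take such a graph, with left vertices $u$ and right vertices $v$. We may assume it has no isolated vertices, since each one only doubles the count. Include $\mathtt{Is}(X_0,C_0)$ and, for each $u$, the rule $\mathtt{Is}(A_u,C_0):0$ and the fact $\neg\mathtt{Is}(X_0,A_u)$. These fix the class atoms of $X_0$, contribute the factor $1$, and make all rules for $A_u$ vacuous.

For (a), add $\mathtt{Has}(A_u,B_u,P,1)$ for each $u$, and the hard rule $R_v(B_u)$ for each edge $uv$. The remaining atoms are $p_u=\mathtt{Is}(P_1(X_0),B_u)$ and $q_v=R_v(P_1(X_0))$.

For (b), instead add $\mathtt{Has}(A_u,B_u,P^u,1)$ for each $u$, and name this part $X_u$. For each edge $uv$, add $\mathtt{Has}(B_u,D,Q^v,1)$ and give $Q^v_1(X_u)$ the name $Y_v$. The remaining atoms are $p_u=\mathtt{Is}(X_u,B_u)$ and $q_v=\mathtt{Is}(Y_v,D)$.

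In both cases the remaining constraints are $p_u\Rightarrow q_v$ for each edge $uv$. They hold exactly when $\{u:p_u\}\cup\{v:\neg q_v\}$ is independent, so $Z(K)$ is the number of independent sets. This is positive, so $K$ is non-contradictory. It is consistent because it has no soft relation rule and asserts no negative literal about any part. □

TPKBs do let alternative decompositions share objects. They escape this reduction because a part that is not selected is absent from the world, whereas in TML its atoms remain free to vary. Theorem 1 makes no claim about that different semantics.

## Conclusion

A TML knowledge base is a tree-structured model in which each object's variable is its path in the class hierarchy. The tree may be exponentially large, but it has only linearly many different subtrees. These two observations prove the tractability theorem. We have not tried to optimize the degree of the polynomial.
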